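# A Two-Sided Sampling Condition for Gradient-Free Simulation Optimization of Smooth Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the sampling-controlled Kiefer-Wolfowitz algorithm, which uses a fixed stepsize, forward differences of width $c_n\to0$, and $L_n$ samples per function estimate. Simha proved almost sure convergence in one variable when $L_nc_n^2/\log n\to\infty$, assuming that the noise-free iteration is globally stable. We remove the stability assumption and find that a second, opposite sampling condition takes its place.

We consider the projected iteration on a compact convex semialgebraic set in any dimension, with a small fixed stepsize and light-tailed nondegenerate noise. Suppose that $L_n$ and $c_n$ change by a bounded factor between $n$ and $2n$, and that $c_n\ge1/\log n$. Then the limit points almost surely form an entire stationary component consisting of local minimizers, for every analytic objective, if and only if
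$$L_nc_n^2/\log n\to\infty\qquad\text{and}\qquad\liminf L_nc_n^3/\log n=0 .$$
Saddle points may be degenerate and non-isolated. A narrower sufficient condition covers $C^{d+1}$ objectives in $d$ variables with finitely many stationary components. In one variable, for nonincreasing $c_n$ and a Lipschitz derivative with finitely many zeros, all interior, we give a necessary and sufficient condition that also covers polynomial schedules.

## 1 Introduction

When an objective is available only through simulation, an optimization method has to work with noisy estimates of its values. The Kiefer-Wolfowitz algorithm [10] forms divided differences of such estimates and suppresses the noise by shrinking the stepsize. *Sampling control* [5] keeps the stepsize fixed and takes more and more samples, which can be drawn in parallel. Simha [21] combined sampling control with divided differences and proved convergence with probability one when $L_nc_n^2/\log n\to\infty$.

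That theorem concerns one variable, and it assumes that all trajectories of the noise-free iteration approach the same point in a stable way. It therefore excludes any objective with a second stationary point. In this paper we ask which schedules $(L_n,c_n)$ make the same algorithm find a local minimum without this assumption. Say that a problem has *property M* if, with probability one, the set of limit points of the iterates is an entire connected component of the stationary set, and all its points are local minimizers. When the local minimizers are isolated, this means convergence to one of them.

Our results assume projection onto a compact convex semialgebraic domain, light-tailed noise with variance bounded below, and a stepsize less than twice the reciprocal of the gradient's Lipschitz constant. The first two also assume *regular* schedules, which change by a bounded factor between $n$ and $2n$.

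- *Sufficiency.* Property M holds for every analytic objective if $L_nc_n^2/\log n\to\infty$ and $L_nc_n^3+(L_nc_n^2)^{1/2}=o(\log n)$ along a subsequence. A narrower condition suffices for $C^k$ objectives in dimension $d<k$ with finitely many stationary components (Theorem 2). Every regular sequence $L_n$ with $L_n/\log n\to\infty$ can be paired with widths $c_n$ that satisfy these conditions (Corollary 1).

- *Necessity.* When $c_n\ge1/\log n$, the two conditions in the abstract are necessary and sufficient for property M to hold for all analytic objectives (Corollary 2). If $c_n\geq n^{-1/2}$ and $L_nc_n^{3+\epsilon}/\log n\to\infty$ for some $\epsilon>0$, there is a polynomial on which the algorithm converges to a saddle point with positive probability (Theorem 3). Thus too many samples can make the algorithm fail.

- *One variable.* Let $c_n$ be nonincreasing. The iterates converge almost surely to a local minimizer, for every objective whose derivative is Lipschitz with finitely many zeros, all interior, if and only if $\sum\exp(-\epsilon L_nc_n^2)<\infty$ for all $\epsilon>0$ and $\sum(L_nc_n^2)^{-1}=\infty$ (Theorem 4).

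Earlier work falls into three groups. Sampling rates for recursions with a stable limit are studied in [5, 13, 21], and the complexity of sampled finite-difference methods in [4]. Avoidance of *strict* saddles, where the Hessian has a negative eigenvalue, goes back to Pemantle [14]; see [3, 12, 17, 18], and [6, 19] for gradient-free methods. Degenerate traps are treated in one dimension in [9, 15], and escape estimates for saddles of a given finite order appear in [16].

The results closest in spirit to ours are those of Benaïm [2] and Azizian et al. [1]. They show that invariant measures of constant-gain algorithms concentrate near attractors, or minimizing components, as the gain tends to zero. Annealing results such as [7] use injected noise and give convergence in probability. We know of no earlier almost sure theorem for the present algorithm that allows arbitrary degenerate saddles, or that identifies the role of $L_nc_n^3$.

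Several ideas are borrowed. Bounding escape probabilities through the length of approximate trajectories comes from [2]. Covering near-stationary sets by means of Taylor polynomials is Yomdin's method [23]. Lemma 2 is a version of the standard Lyapunov argument for limit sets [3], and the role of the remaining noise variance in one dimension is familiar from [9, 15].

Section 2 gives an overview and Section 3 specifies the algorithm. Convergence is proved in Section 4. Section 5 contains the examples that establish necessity, Section 6 treats one variable, and Section 7 summarizes.

## 2 Sampling Control Without Stability: An Overview

We minimize $f$ over a compact convex set $D\subset\mathbb R^d$. With $\Pi$ the Euclidean projection onto $D$ and $a>0$ a fixed stepsize, the deterministic iteration is $x^{(n+1)}=T(x^{(n)})$, where
$$T(x)=\Pi\big(x-a\nabla f(x)\big).\tag{1}$$
Put
$$r(x)=|x-T(x)|,\qquad S_\lambda=\{x\in D:r(x)\le\lambda\},\qquad S=S_0 .$$
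The set $S$ is the *stationary set*: it consists of the points that satisfy the first-order optimality condition on $D$. Local minimizers are always understood relative to $D$. The stability assumption of [21] implies that the powers $T^N$ converge uniformly on $D$ to a single point $x^*$.

An *$\eta$-chain with $m$ steps* is a sequence $x_0,\dots,x_m\in D$ with $|x_{j+1}-T(x_j)|\le\eta$ for $0\le j<m$.

Write $\rho_n=L_nc_n^2$. The estimated gradient has noise of order $\rho_n^{-1/2}$ and bias of order $c_n$. The following heuristic explains the two sampling conditions.

- *Enough samples.* An error of fixed size $\delta$ has probability about $\exp(-\delta^2\rho_n)$. Such errors eventually stop when $\rho_n$ is much larger than $\log n$.

- *Not too many samples.* In a flat valley, the bias can push the iterate away from the exit. Travelling a unit distance against it takes about $1/c_n$ steps, each with probability about $\exp(-c_n^2\rho_n)$. The whole passage has probability about $\exp(-L_nc_n^3)$, and this must be large enough for the passage to occur.

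The main step in the proof is to show that no analytic landscape is harder than this flat valley: every $\eta$-chain can be shortened to $O(1/\eta)$ steps.

## 3 The Multivariate Sampling-Controlled Kiefer-Wolfowitz Algorithm

Let $Z^1(x),Z^2(x),\dots$ be iid simulation outputs with mean $f(x)$, and let $\bar Z^L(x)$ be the average of $L$ of them. Let $e_1,\dots,e_d$ be the coordinate vectors. From any $X^{(1)}\in D$, the algorithm computes
$$G^{(n)}_i=\frac{\bar Z^{L_n}(X^{(n)}+c_ne_i)-\bar Z^{L_n}(X^{(n)})}{c_n},\qquad X^{(n+1)}=\Pi\big(X^{(n)}-aG^{(n)}\big).\tag{2}$$
The $d+1$ averages use fresh, independent samples. For $d=1$ this is the algorithm of [21], written for minimization and with projection enforcing the constraint. Throughout, the schedules are deterministic, $0<c_n\le1$, $c_n\to0$ and $L_n\to\infty$.

Let $\mathcal F_n$ be the history before the samples of iteration $n$ are drawn. Let $E_0,E_1,\dots,E_d$ be the errors of the averages at $X^{(n)}$ and at the points $X^{(n)}+c_ne_i$. Then
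$$G^{(n)}=\nabla f(X^{(n)})+b^{(n)}+\xi^{(n)},\qquad \xi^{(n)}_i=(E_i-E_0)/c_n,\tag{3}$$
where the bias $b^{(n)}$ is $\mathcal F_n$-measurable. We write $\Lambda$ for the set of limit points of $X^{(n)}$.

## 4 Convergence

The following assumptions will be used. The first three are in force throughout the paper.

- *A1. Domain.* $D$ is compact, convex and semialgebraic, for example a polytope or a ball.

- *A2. Lipschitz gradient.* $\nabla f$ is Lipschitz on $D+[0,1]^d$. We let $\ell>0$ be a Lipschitz constant for $\nabla f$ on $D$.

- *A3. Noise.* The law of $Z^1(x)$ depends measurably on $x$. There are $\tau,\sigma_0>0$ such that, for all $x\in D+[0,1]^d$,
$$E\exp\big(|Z^1(x)-f(x)|/\tau\big)\le2,\qquad \operatorname{Var}Z^1(x)\ge\sigma_0^2 .$$

- *A4. Stepsize.* $a<2/\ell$.

- *A5. Regular schedules.* There is an $R$ such that $L_j/L_n$ and $c_j/c_n$ lie in $[1/R,R]$ whenever $n\le j\le2n$.

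- *A6. Higher smoothness.* One of the following holds.
  - $f$ is real analytic near $D$. In this case we set $\theta=1$.
  - $f$ is $C^k$ near $D$ for an integer $k>d$, and $S$ has finitely many connected components. In this case we set $\theta=(k-d)/(k-1)$.

The letters $C$ and $\kappa$ denote positive constants that depend only on the problem and on $R$, and may change from line to line. By A2, $|b^{(n)}|\le Cc_n$. Since $\Pi$ is nonexpansive,
$$|X^{(n+1)}-T(X^{(n)})|\le Cc_n+a|\xi^{(n)}|.\tag{4}$$

### 4.1 The estimation error

We need both upper and lower bounds on error probabilities.

**Lemma 1.** *(a) For $t>0$,*
$$P\big[|\xi^{(n)}|>t\mid\mathcal F_n\big]\le C\exp\big(-\kappa\rho_n\min(t,t^2)\big).$$
*(b) For each $M\ge1$ there are $C_M,y_M>0$ with the following property. If $\eta\ge\rho_n^{-1/2}$, $c_n\eta\le y_M$, and $u$ is an $\mathcal F_n$-measurable vector with $|u|\le M\eta$, then*
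$$P\big[|\xi^{(n)}-u|\le\eta\mid\mathcal F_n\big]\ge\exp(-C_M\rho_n\eta^2).$$

*Proof.* (a) Bernstein's inequality gives $P[|E_i|>y\mid\mathcal F_n]\le2\exp(-\kappa L_n\min(y,y^2))$. Take $y=c_nt/(2\sqrt d)$ and use $c_n\le1$.

(b) Put $y=c_n\eta$ and require $y_M\le1$. Since $y^{-2}\le L_n$, the samples at each of the $d+1$ points can be split into at most $L_ny^2=\rho_n\eta^2$ groups with sizes in $[y^{-2},4y^{-2}]$. Assign the target $0$ to the base point and the target $c_nu_i$ to the $i$-th shifted point.

Consider the event that the mean error of a given group is within $y/(2\sqrt d)$ of its target. It says that the standardized group sum lies in a certain interval. By A3, the length of this interval is bounded below, and its endpoints are bounded in terms of $M$. The third moments are uniformly bounded, so the Berry-Esseen theorem shows that the event has probability at least $2p-Cy$, where $p=p(M)>0$. This is at least $p$ when $y_M$ is small.

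The groups are conditionally independent, so all these events occur together with probability at least $p^{(d+1)\rho_n\eta^2}$. In that case each $E_i$, being a convex combination of group means, is within $y/(2\sqrt d)$ of its target. Hence $|\xi^{(n)}-u|\le\eta$. ∎

### 4.2 Convergence to the stationary set

Under A4, define
$$\alpha=\frac1a-\frac\ell2>0,\qquad\beta=\frac\ell2+\frac1{2\alpha a^2},\qquad V=f\circ T .$$

**Lemma 2.** *Assume A4.*

*(a) $V\le f$ on $D$, and for all $x,z\in D$,*
$$V(z)\le V(x)-\tfrac\alpha2r(z)^2+\beta|z-T(x)|^2.\tag{5}$$

*(b) Suppose $f(S)$ has empty interior. If $x_n\in D$ and $|x_{n+1}-T(x_n)|\to0$, then the limit points of $x_n$ form a connected subset of $S$.*

*Proof.* (a) For $y,z\in D$, the projection inequality $\langle z-a\nabla f(z)-T(z),\,y-T(z)\rangle\le0$ gives
$$a\langle\nabla f(z),T(z)-y\rangle\le-r(z)^2+r(z)|z-y| .$$
Expanding $f(T(z))$ and $f(y)$ about $z$, we obtain
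$$f(T(z))-f(y)\le-\alpha r(z)^2+\tfrac1ar(z)|z-y|+\tfrac\ell2|z-y|^2\le-\tfrac\alpha2r(z)^2+\beta|z-y|^2 .$$
Now take $y=z$ and $y=T(x)$.

(b) Let $v\notin f(S)$. Since $V=f$ on $S$, compactness gives a $\delta>0$ such that $r\ge\delta$ wherever $|V-v|\le\delta$. Suppose $V(x_n)\le v<V(x_{n+1})$ for a large $n$. Then (5) gives $V(x_{n+1})\le v+\delta$, so $r(x_{n+1})\ge\delta$. Using (5) again gives $V(x_{n+1})<V(x_n)$, a contradiction.

Thus each level in a dense set is crossed upward only finitely often, and $V(x_n)$ converges. By (5), $r(x_n)\to0$. Hence all limit points lie in $S$, and $|x_{n+1}-x_n|\to0$. A bounded sequence with vanishing increments has a connected set of limit points. ∎

Now consider the condition
$$\sum_n\exp(-\epsilon\rho_n)<\infty\quad\text{for every }\epsilon>0.\tag{6}$$
It holds whenever $\rho_n/\log n\to\infty$. Under A5 the converse is also true, as one sees by summing over $[n,2n]$ for those $n$ at which $\rho_n/\log n$ is below a fixed bound.

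Suppose (6) holds. By Lemma 1(a) and the Borel-Cantelli lemma, the right side of (4) tends to zero a.s., so Lemma 2(b) applies when its hypotheses hold. Also, since $T$ is Lipschitz, $|X^{(n+N)}-T^N(X^{(n)})|\to0$ for each fixed $N$. If $T^N\to x^*$ uniformly, it follows that $X^{(n)}\to x^*$.

Suppose instead that the sum in (6) diverges for some $\epsilon$. Take $M=2$ in Lemma 1(b), choose $\delta>0$ with $C_2\delta^2\le\epsilon$, and put $\eta=\max(\delta,\rho_n^{-1/2})$. Then $c_n\eta=\max(c_n\delta,L_n^{-1/2})\to0$. Let $u$ have length $2\eta$ and point in the direction of $\nabla f(X^{(n)})+b^{(n)}$, or in any direction if that vector is zero. For large $n$ we obtain
$$P\big[|G^{(n)}|\ge\delta\mid\mathcal F_n\big]\ge e^{-C_2}\exp(-\epsilon\rho_n).$$
By the conditional Borel-Cantelli lemma, $|G^{(n)}|\ge\delta$ infinitely often a.s. Convergence to an interior point would make the projection eventually inactive and force $G^{(n)}\to0$. We have proved the following.

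**Theorem 1.** *Assume A1–A3.*

*(a) Let (6) hold. If $T^N\to x^*$ uniformly on $D$, then $X^{(n)}\to x^*$ a.s. If A4 holds and $f(S)$ has empty interior, then $\Lambda$ is a.s. a connected subset of $S$.*

*(b) If (6) fails, the probability that $X^{(n)}$ converges to an interior point of $D$ is zero.*

Part (a) is a routine extension of the theorem of [21] to several variables, and it does not use the lower bound on the variance. It leaves open which stationary points can be limits.

### 4.3 Short chains

We use two facts from real geometry.

- *F1* [23, Chapter 4]. Let $A$ be a semialgebraic subset of a ball of radius $\delta$ in $\mathbb R^d$. Then $A$ has at most $C$ connected components, and two points of one component are joined within $A$ by a curve of length at most $C\delta$. Here $C$ depends only on $d$ and on the number and degrees of the polynomials defining $A$.

- *F2* [8, 22]; see also [11]. Let $A\subset\mathbb R^d\times\mathbb R$ be compact and subanalytic. There is a $C$ such that each fibre $\{x:(x,\lambda)\in A\}$ has at most $C$ connected components, and two points of one component are joined within the fibre by a curve of length at most $C$.

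**Lemma 3.** *Assume A4 and A6. For $0<\lambda\le1$, the set $S_\lambda$ is covered by finitely many sets $P\subset D$, called pieces, with associated integers $m_P\ge1$, such that:*

*(i) from any point of $P$ to any other there is a $4\lambda$-chain with at most $m_P$ steps;*

*(ii) $\sum_Pm_P\le C\lambda^{\theta-2}$;*

*(iii) the oscillation of $V$ on $P$ is at most $16\beta\lambda^2m_P$.*

*Moreover, $f(S)$ has measure zero, $S$ has finitely many components, and $f$ is constant on each of them.*

*Proof.* Points spaced at most $\lambda$ apart along a curve in $S_{3\lambda}$ form a $4\lambda$-chain. So for (i) and (ii) it suffices to find short curves in $S_{3\lambda}$.

Suppose $f$ is analytic. The graph of $\Pi$ is semialgebraic, so the set $\{(x,\lambda)\in D\times[0,1]:r(x)\le\lambda\}$ is compact and subanalytic. By F2, the components of $S_\lambda$ serve as pieces. There are at most $C$ of them, and we can take $m_P\le C/\lambda$. The fibre at $\lambda=0$ shows that $S$ has finitely many components.

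Suppose $f$ is $C^k$. Cover $D$ by at most $C\delta^{-d}$ cubes $Q$ of side $\delta=\kappa\lambda^{1/(k-1)}$, each meeting $D$. Let $g_Q$ be the Taylor polynomial of $\nabla f$ of degree $k-2$ at a point of $Q\cap D$. For small $\kappa$ we have $a|\nabla f-g_Q|\le\lambda$ on $Q\cap D$. Therefore the set
$$A_Q=\{x\in Q\cap D:\ |x-\Pi(x-ag_Q(x))|\le2\lambda\}$$
satisfies $S_\lambda\cap Q\subset A_Q\subset S_{3\lambda}$. By the Tarski-Seidenberg theorem, $A_Q$ is defined by a bounded number of polynomials of bounded degree. Take the components of the sets $A_Q$ as pieces. By F1 there are at most $C\delta^{-d}$ of them, and we can take $m_P\le C\delta/\lambda$. Thus $\sum m_P\le C\delta^{1-d}/\lambda\le C\lambda^{\theta-2}$.

In both cases, summing (5) along the chains in (i) gives (iii). Hence $f(S)=V(S)$ has measure at most $C\lambda^\theta$ for every $\lambda$, and so has measure zero. The image of a component of $S$ is an interval of measure zero, that is, a point. ∎

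**Lemma 4.** *Assume A4 and A6, and let $\eta>0$ be small. If there is an $\eta$-chain from $x$ to $y$, then there is a $C\eta$-chain from $x$ to $y$ with at most $C\eta^{\theta-2}$ steps.*

*Proof.* Put $\lambda=\eta\max(1,2\sqrt{\beta/\alpha})$ and take the pieces covering $S_\lambda$. Follow the given chain until it first enters $S_\lambda$, and choose a piece $P$ containing that point. Replace the part from there to the *last* point of the chain in $P$ by a chain from Lemma 3(i). Continue in the same way from the next point. No piece is used twice, and the result is a $4\lambda$-chain from $x$ to $y$.

Call a step of the new chain a *descent step* if it was retained from the original chain and ends outside $S_\lambda$. Every other step was either inserted or enters a newly chosen piece. There are at most $2\sum m_P\le C\lambda^{\theta-2}$ such steps. By (5), each raises $V$ by at most $16\beta\lambda^2$.

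A descent step ending at $z$ lowers $V$ by at least $\alpha r(z)^2/4$, by (5) and the inequality $\beta\eta^2\le\alpha\lambda^2/4$. So the sum of all increases of $V$ along the new chain is at most $C\lambda^\theta$. Since $V$ is bounded, at most $C$ descent steps have $r(z)>1$.

Next fix $\mu=2^{-i}\in(\lambda,1]$ and count the descent steps with $\mu/2<r(z)\le\mu$. Let
$$J=V(S_\mu)+[0,\alpha\mu^2/16],\qquad\Psi(t)=\text{the measure of }J\cap(-\infty,t].$$
By Lemma 3 applied at level $\mu$, we have $0\le\Psi\le C\mu^\theta$. The function $\Psi$ is nondecreasing and 1-Lipschitz. Along the chain, the increases of $\Psi\circ V$ therefore total at most $C\lambda^\theta\le C\mu^\theta$, and so its decreases also total at most $C\mu^\theta$.

In each counted step, $V$ falls across the interval $[V(z),V(z)+\alpha\mu^2/16]\subset J$. This lowers $\Psi\circ V$ by at least $\alpha\mu^2/16$. There are thus at most $C\mu^{\theta-2}$ counted steps. Summing over the dyadic values $\mu>\lambda$ gives $C\lambda^{\theta-2}$. ∎

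### 4.4 Convergence to local minimizers

The two sampling conditions are
$$\frac{\rho_n}{\log n}\to\infty,\qquad\liminf_{n\to\infty}\frac{\rho_n\,(c_n+\rho_n^{-1/2})^\theta}{\log n}=0.\tag{7}$$
Call a nonempty closed set $F\subset D$ *accessible* if, for every $x\in D$ and $\eta>0$, some $\eta$-chain leads from $x$ to a point of $F$.

**Lemma 5.** *Assume A4–A6 and (7). If $F$ is accessible, then $\Lambda\cap F\ne\emptyset$ a.s.*

*Proof.* Let $n\to\infty$ along a subsequence that attains the limit inferior in (7). Put
$$\eta=\max_{n\le j\le2n}(c_j+\rho_j^{-1/2}).$$
Then $\eta\to0$, and by A5, $\rho_n\eta^\theta=o(\log n)$. By Lemma 4, from every $x\in D$ there is a $C_0\eta$-chain to $F$ with at most $m=\lceil C_0\eta^{\theta-2}\rceil$ steps, for a constant $C_0$. Since $\rho_n\eta^2\ge1$,
$$m\le m\rho_n\eta^2=o(\log n).\tag{8}$$

Fix $t\in[n,2n-m]$, condition on $X^{(t)}=x$, and let $y_0=x,y_1,\dots$ be such a chain. Suppose that
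$$|X^{(t+j)}-y_j|\le(C_0+a)\eta\tag{9}$$
at some stage $j$ before the end of the chain. Define $u$ by
$$X^{(t+j)}-a\big(\nabla f(X^{(t+j)})+b^{(t+j)}+u\big)=y_j-a\nabla f(y_j).$$
By (9) and A2, $|u|\le M\eta$ for a constant $M$. By Lemma 1(b) and A5, the event $|\xi^{(t+j)}-u|\le\eta$ has conditional probability at least $\exp(-C\rho_n\eta^2)$. On this event $|X^{(t+j+1)}-T(y_j)|\le a\eta$, so (9) holds at stage $j+1$.

Thus, from any state at time $t$, the iterates come within $(C_0+a)\eta$ of $F$ by time $t+m$ with probability at least $\exp(-Cm\rho_n\eta^2)$. By (8), this is at least $n^{-1/2}$ for large $n$.

The interval $[n,2n]$ contains $\lfloor n/m\rfloor$ consecutive attempts. By the Markov property, they all fail with probability at most $(1-n^{-1/2})^{\lfloor n/m\rfloor}$, which tends to zero. So success occurs for infinitely many $n$ a.s., and $\liminf\operatorname{dist}(X^{(n)},F)=0$. ∎

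We can now identify $\Lambda$. By Theorem 1(a) and Lemma 3, $\Lambda$ lies a.s. in one of the finitely many components of $S$. Fix a component $K$ and note that $S\setminus K$ is closed. Two observations supply the accessible sets.

- From any $x\in D$, the exact orbit of $T$ has a limit point in $S$, by Lemma 2(b). For every $\eta$ this gives an $\eta$-chain from $x$ to that point.
- Since $K$ is a connected set of fixed points of $T$, any two of its points are joined by an $\eta$-chain.

It follows that $(S\setminus K)\cup\{p\}$ is accessible for each $p\in K$. By Lemma 5, $p\in\Lambda$ a.s. on the event $\{\Lambda\subset K\}$. Letting $p$ range over a countable dense subset of $K$, we get $\Lambda=K$ a.s. on that event.

Now suppose that some $p\in K$ is not a local minimizer. For every $\eta$ there is a $y\in D$ with $|y-p|\le\eta$ and $f(y)<f(p)$. The function $f$ is nonincreasing along the exact orbit of $y$ and constant on $K$, so the limit points of this orbit lie in $S\setminus K$. Hence there is an $\eta$-chain from $p$ to $S\setminus K$, and $S\setminus K$ is itself accessible. By Lemma 5, the event $\{\Lambda\subset K\}$ has probability zero. This proves the main result.

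**Theorem 2.** *Assume A1–A6 and (7). Then, with probability one, the set of limit points of iteration (2) is an entire connected component of $S$, and every point of that component is a local minimizer of $f$ on $D$. In particular, if the local minimizers are isolated, $X^{(n)}$ converges a.s. to one of them.*

For analytic $f$, the second condition in (7) says that $L_nc_n^3+(L_nc_n^2)^{1/2}=o(\log n)$ along a subsequence.

The stronger conclusion requires no extra samples. Let $L_n$ be regular with $\Gamma_n=L_n/\log n\to\infty$, and for large $n$ put
$$\gamma_n=\log\min(\Gamma_n,\log n),\qquad c_n=(\gamma_n/\Gamma_n)^{1/2}.\tag{10}$$
Then A5 holds and $\rho_n=\gamma_n\log n$. For every $\theta\in(0,1]$, both $\gamma_nc_n^\theta$ and $\gamma_n\rho_n^{-\theta/2}$ tend to zero, which gives (7).

**Corollary 1.** *For every regular sequence $L_n$ with $L_n/\log n\to\infty$, the widths (10) give property M for all problems satisfying A1–A4 and A6.*

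## 5 Examples: Necessity of the Second Condition

We give two examples in which the bias traps the algorithm. Assume A5 and $c_n\ge n^{-1/2}$ for large $n$. The noise is additive $N(0,\sigma^2)$, and $a<\min(1,2/\ell)$. Write $u=x_1+x_2$ and $w=x_1-x_2$, and let $U_n$ be the $u$-coordinate of $X^{(n)}$.

The forward differences of $w^2/2$ in the directions $e_1$ and $e_2$ are $w+c_n/2$ and $-w+c_n/2$. Their sum is $c_n$, so this term contributes a drift $-ac_n$ to $U_n$, even though it does not depend on $u$. The noise entering $U_n$ is $\zeta_n=-a(\xi_1^{(n)}+\xi_2^{(n)})$. These variables are independent, with laws $N(0,6a^2\sigma^2/\rho_n)$.

*A common estimate.* Let $H_n\in(0,1/2]$ satisfy
$$L_nc_n^3H_n\ge36\,a\sigma^2R^4\log n\quad\text{for large }n.\tag{11}$$
This implies $\rho_n/\log n\to\infty$. Let $\mathcal E$ be the event that $|\xi^{(n)}|\le1/4$ for all $n\ge n_0$ and that
$$\sum_{j=m}^{t-1}(\zeta_j-ac_j/2)\le H_t\quad\text{for all }t>m\ge n_0.\tag{12}$$
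We claim that $P[\mathcal E]>0$ for large $n_0$.

If $0<s\le L_jc_j^3/(12a\sigma^2)$, then
$$E\exp\big(s(\zeta_j-ac_j/2)\big)\le\exp(-sac_j/4).$$
For $m\ge t/2$, take $s=L_tc_t^3/(12a\sigma^2R^4)$. Then (12) fails for the pair $(m,t)$ with probability at most $e^{-sH_t}\le t^{-3}$. For $m<t/2$, take $s=1$, which is allowed because $L_jc_j^3\to\infty$. The failure probability is then at most $\exp(-\frac a4\sum_{j=m}^{t-1}c_j)\le\exp(-a\sqrt t/8)$. These bounds are summable over all pairs $m<t$, and together with Lemma 1(a) they prove the claim.

In both examples we will check, on $\mathcal E$, that
$$U_{n+1}^+\le\big(U_n^+-ac_n/2+\zeta_n\big)^+\quad\text{as long as }U_n\le H_n.\tag{13}$$
If $U_{n_0}\le0$, then (12), (13) and induction give $U_n\le H_n$ for all $n\ge n_0$. The event $\mathcal E$ is independent of $X^{(n_0)}$.

*A plateau.* Suppose $\liminf L_nc_n^3/\log n>0$. In $\mathbb R^3$, take
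$$f=\tfrac12w^2+x_3\big(\tfrac34-u\big),\qquad D=\{|u|\le1,\ |w|\le1,\ 0\le x_3\le1\}.$$
The projection truncates $u$, $w$ and $x_3$ separately. The segment $\{w=x_3=0,\ -1\le u\le3/4\}$ is stationary, and its endpoint $u=3/4$ is not a local minimizer.

Put $H_n=1/2$ and choose $\sigma$ small enough for (11). With positive probability $U_{n_0}\le0$ and $X_3^{(n_0)}=0$, because $\xi^{(n_0-1)}$ is a nondegenerate Gaussian vector. Suppose $X_3^{(n)}=0$ and $U_n\le1/2$. On $\mathcal E$ we have $G_3^{(n)}=3/4-U_n+\xi_3^{(n)}\ge0$, so $X_3^{(n+1)}=0$. Also $U_{n+1}$ is the truncation of $U_n-ac_n+\zeta_n$, which gives (13).

So with positive probability, $X_3^{(n)}=0$ and $U_n\le1/2$ for all $n\ge n_0$. Every stationary point has $w=0$. By Theorem 1(a), $\Lambda$ then lies in the segment above.

*A saddle.* Suppose $L_nc_n^{3+\epsilon}/\log n\to\infty$. Choose an even integer $q\ge\max(2,1/\epsilon)$. In $\mathbb R^2$, take
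$$f=\tfrac12w^2-\frac{u^{q+1}}{2q(q+1)},\qquad D=\{|u|\le1,\ |w|\le1\}.$$
The stationary points are the origin, which is not a local minimizer, and the point $(u,w)=(1,0)$. Now $U_{n+1}$ is the truncation of
$$U_n-ac_n+a\psi_n(U_n)+\zeta_n,\qquad\psi_n(u)=\frac1{c_n}\int_u^{u+c_n}\frac{t^q}q\,dt .$$

Put $H_n=c_n^{1/q}/2$, so that (11) holds for any $\sigma$. For $0\le u\le H_n$ and large $n$, we have $u+c_n\le c_n^{1/q}$ and hence $\psi_n(u)\le c_n/2$. For $-1\le u\le0$, we have $\psi_n(u)\le\max(|u|,c_n)^q/q\le|u|+c_n/2$. Since $a<1$, both cases give (13).

So with positive probability $U_n\le H_n$ for all $n\ge n_0$. By Theorem 1(a), the iterates then converge to the origin.

**Theorem 3.** *Let the schedules satisfy A5 and $c_n\ge n^{-1/2}$ for large $n$.*

*(a) If $\liminf L_nc_n^3/\log n>0$, there is a quadratic problem in three variables, satisfying A1–A4, for which $\Lambda$ lies with positive probability in a stationary component that contains a point that is not a local minimizer.*

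*(b) If $L_nc_n^{3+\epsilon}/\log n\to\infty$ for some $\epsilon>0$, there is a polynomial problem in two variables, satisfying A1–A4, for which $X^{(n)}$ converges with positive probability to an isolated saddle point.*

When $c_n\ge1/\log n$, we have $\rho_n^{1/2}/\log n\le(L_nc_n^3/\log n)^{1/2}$. For $\theta=1$, the second condition in (7) then reduces to $\liminf L_nc_n^3/\log n=0$, which is necessary by Theorem 3(a). The first condition is necessary by Theorem 1(b), applied to $|x|^2$ on a ball centered at the origin. Together with Theorem 2, this gives an exact criterion.

**Corollary 2.** *Let the schedules satisfy A5 and $c_n\ge1/\log n$ for large $n$. Property M holds for every analytic problem satisfying A1–A4, in every dimension, if and only if*
$$\frac{L_nc_n^2}{\log n}\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{L_nc_n^3}{\log n}=0 .$$

As an illustration, take $L_n=\lceil(\log n)^s\rceil$ and $c_n=(\log n)^{-\gamma}$ for large $n$, with $s>0$ and $0<\gamma\le1$. Under A1–A4 there are three regimes.

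| Range | Behavior |
|---|---|
| $s\le1+2\gamma$ | Convergence to an interior point has probability zero. |
| $1+2\gamma<s<1+3\gamma$ | Property M holds for all analytic $f$, and for all $C^\infty$ functions $f$ with finitely many stationary components (take $k$ large in A6). |
| $s\ge1+3\gamma$ | Property M fails for some quadratic. If $s>1+3\gamma$, some polynomial saddle traps the iterates with positive probability. |

## 6 The Single-Variable Case

In one variable, the divided difference of a monotone function has the correct sign, so the traps of Section 5 cannot arise. This permits an exact answer without A5 or A6.

Let $c_n$ be nonincreasing. Call a problem *admissible* if $D$ is an interval, A1–A4 hold, and $f'$ has finitely many zeros in $D$, all interior. Write $\Delta_n(x)=(f(x+c_n)-f(x))/c_n$. We show that the relevant conditions are (6) and
$$\sum_n1/\rho_n=\infty.\tag{14}$$

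*Sufficiency.* By Theorem 1(a), $X^{(n)}$ converges a.s. to one of finitely many stationary points. A stationary endpoint is a local minimizer, since $f'\ne0$ there. So consider an interior stationary point $p$ that is not a local minimizer. We first find a bounded, deterministic, nondecreasing sequence $z_n$ such that
$$(z_n-x)\Delta_n(x)\ge0\quad\text{for all $x$ in a fixed neighborhood of $p$ and all large }n,\tag{15}$$
with $\Delta_n(z_n)=0$ whenever $z_n$ is in that neighborhood.

If $f'$ has the same sign on both sides of $p$, let $z_n$ be a constant lying to the right of $D$ when this sign is positive, and to the left when it is negative.

Otherwise $p$ is a strict local maximizer. Near $p$, the function $\Delta_n$ is positive for $x\le p-c_n$, negative for $x\ge p$, and strictly decreasing in between. Let $z_n$ be its zero. Since $f(z_n)=f(z_n+c_n)$ and $f$ is unimodal near $p$, we have $f(z_n+c_{n+1})\ge f(z_n)$. Hence $z_{n+1}\ge z_n$.

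Let $s_n=1$ if $X^{(n)}\le z_n$, and $s_n=-1$ otherwise. On the event $\{X^{(n)}\to p\}$ the projection is eventually inactive, and (15) gives
$$|z_{n+1}-X^{(n+1)}|\ge|z_n-X^{(n)}|+as_n\xi^{(n)}-(z_{n+1}-z_n).$$
So the martingale $\sum s_j\xi^{(j)}$ is bounded above on this event.

We use the following standard result [20, Chapter VII, §5]. If the squared increments of a martingale have an integrable supremum, then the sum of its conditional variances is a.s. finite on the event that the martingale is bounded above. By Lemma 1(a) and (6),
$$E\sup_n|\xi^{(n)}|^2\le1+\sum_n\int_1^\infty2t\,Ce^{-\kappa\rho_nt}\,dt<\infty .$$
But the conditional variances are at least $2\sigma_0^2/\rho_n$, and their sum diverges by (14). Hence $P[X^{(n)}\to p]=0$.

*Necessity.* Condition (6) is necessary by Theorem 1(b), applied to $x^2/(2a)$ on $[-1,1]$. Suppose that (6) holds and (14) fails. Take $D=[-1,1]$ and additive standard Gaussian noise.

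The variables $-a\xi^{(n)}$ are independent with summable variances, so $W_n=-a\sum_{j\ge n}\xi^{(j)}$ is defined and tends to zero a.s. By Egorov's theorem there are an $n_0\ge2$ and a strictly decreasing sequence $\delta_n\to0$, with $c_n\le\delta_n\le1/10$ for $n\ge n_0$, such that the event
$$\mathcal E'=\{|W_n|\le\delta_n\text{ for all }n\ge n_0\}$$
has positive probability.

Choose $f$ so that $f'$ is smooth, even, nondecreasing on $[0,\infty)$ and zero only at $0$, with
$$a|f''|\le\tfrac12,\qquad af'(8\delta_n)\le\delta_n-\delta_{n+1}\quad(n\ge n_0).$$
For instance, take $f'(x)=\sum_{j\ge n_0}\kappa_j\chi(x/(8\delta_j))$ with weights $\kappa_j>0$ decreasing fast enough. Here $\chi$ is smooth and even, has bounded derivatives of all orders including order zero, is nondecreasing on $[0,\infty)$, and vanishes exactly on $[-1,1]$. This problem is admissible, and its stationary points are $0$ and $-1$.

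The event $\{X^{(n_0)}\in[0.5,0.6]\}$ has positive probability and is independent of $\mathcal E'$. On their intersection, we show by induction that $Y_n=X^{(n)}+W_n$ lies in $[2\delta_n,0.7]$. This is clear for $n=n_0$. If it holds for $n$, then $X^{(n)}>0$ and
$$0\le\Delta_n(X^{(n)})\le f'(Y_n+2\delta_n).$$
Put $Y'=Y_n-a\Delta_n(X^{(n)})\le0.7$. There are two cases.

- If $Y_n\le6\delta_n$, then $Y'\ge2\delta_n-(\delta_n-\delta_{n+1})\ge2\delta_{n+1}$.
- If $Y_n>6\delta_n$, then $Y'\ge Y_n-\tfrac12(Y_n+2\delta_n)\ge2\delta_{n+1}$.

The next iterate before projection is $Y'-W_{n+1}\in(0,0.8]$. So the projection is inactive and $Y_{n+1}=Y'$, which completes the induction. The iterates stay positive, and by Theorem 1(a) they converge to $0$, which is not a local minimizer. We have proved:

**Theorem 4.** *Let $d=1$ and let $c_n$ be nonincreasing. Iteration (2) converges a.s. to a local minimizer for every admissible problem if and only if*
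$$\sum_n\exp(-\epsilon L_nc_n^2)<\infty\ \text{ for all }\epsilon>0\qquad\text{and}\qquad\sum_n\frac1{L_nc_n^2}=\infty .$$

For $L_n=\lceil n^s\rceil$ and $c_n=n^{-\gamma}$ with $s,\gamma>0$, the criterion is $2\gamma<s\le2\gamma+1$.

## 7 Summary

We have analyzed the sampling-controlled Kiefer-Wolfowitz algorithm without assuming that the deterministic iteration has a single stable limit. For analytic objectives under A1–A5 with $c_n\ge1/\log n$, property M is governed exactly by two conditions. The first, $L_nc_n^2/\log n\to\infty$, lets the noise die out. The second, $\liminf L_nc_n^3/\log n=0$, leaves enough noise to overcome the bias of the divided differences. For admissible problems in one variable with nonincreasing widths, Theorem 4 gives the complete criterion.

Two questions remain open here. In several variables, (7) requires $L_nc_n^2=o(\log^2n)$ along a subsequence, and we do not know how far this can be relaxed for widths smaller than $1/\log n$. We also do not know whether the exponent $\theta$ for finitely differentiable objectives is the best possible.
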